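# MATROIDS ON THE EDGE SET CANNOT IMPROVE THE WORST CASE OF THE HELD–KARP BOUND FOR THE METRIC TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

## 0. Abstract.

We study relaxations of the traveling salesman problem by matroids that are defined on the edges of the complete graph and have every tour as a base. We allow any number of such matroids, chosen after the weights are known, and minimize over the intersection of their base polytopes. This amounts to imposing every valid inequality with coefficients 0 and 1. The resulting bound can exceed the Held–Karp bound, and it is exact when all weights are 1 or 2. We prove that its worst-case ratio on metric instances is nevertheless exactly that of the Held–Karp bound. In fact, if each node of a symmetric metric instance is replaced by $k\ge 5000$ copies, the two bounds become equal. The worst-case ratios also coincide for the asymmetric metric problem, where our number of copies depends on the instance. Finally, in the symmetric case, all valid inequalities with coefficients in $\{0,1,\dots,K\}$ together leave a ratio of at least $1+1/(8K+1)$.

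## 1. Introduction.

Let $G=(V,E)$ be the complete graph on $n\ge3$ nodes, and let $w$ be a weight function on $E$. We call $w$ **metric** if it is nonnegative and satisfies the triangle inequality. The minimum weight of a tour is denoted by $\mathrm{OPT}(w)$. The Held–Karp bound $\mathrm{HK}(w)$ is the minimum of $w\cdot y$ over the subtour polytope

$$\mathrm{SUB}(V)=\{y\ge0:\ y(\delta(v))=2\text{ for }v\in V,\ \ y(\delta(S))\ge2\text{ for }\emptyset\ne S\subsetneq V\}.$$

A **tour matroid** is a matroid on $E$ in which every tour is a base. Let $Q(V)$ be the intersection of the base polytopes of all tour matroids. We ask how strong the **matroid bound**

$$\mathrm{MAT}(w)=\min\{w\cdot x:\ x\in Q(V)\}$$

is in the worst case.

The 1-trees are the bases of a tour matroid, and dualizing the degree equations over them gives $\mathrm{HK}(w)$ (see [HK]). Brezovec, Cornuéjols, and Glover ([BCG, Section 7]) proposed to intersect the 1-trees with a second tour matroid, using their algorithm for color constrained bases. Their first choice prescribes the degrees on a stable set, and Leclerc and Rendl ([LR]) showed that it leaves the Lagrangian dual unchanged. Their second choice constrains "net stars", possibly selected adaptively. The matroid bound dominates these relaxations and every other choice of second matroid, with or without multipliers on the degree equations.

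We show that the whole approach has the same worst case as the 1-tree dual:

$$\sup_w\frac{\mathrm{OPT}(w)}{\mathrm{MAT}(w)}=\sup_w\frac{\mathrm{OPT}(w)}{\mathrm{HK}(w)}, \tag{1}$$

where both suprema range over metric instances with $\mathrm{OPT}(w)>0$. The right side is known to lie between $4/3$ and $3/2$, and our proof does not need its value. The statement concerns matroids on $E$ that admit all tours of $G$. It does not cover auxiliary variables, or preprocessing that merges nodes or discards edges.

Several limits on other strengthenings are known. Goemans ([G]) bounded the gain from particular classes of inequalities in the graphical relaxation. Cheung ([C]) showed that a ratio of at least $4/3$ survives a fixed number of Lovász–Schrijver rounds. Pegden and Sevekari ([PS]) treated combs of bounded size on random Euclidean instances, and [X] gives size lower bounds for approximate linear and semidefinite formulations. The polytope $Q(V)$ is subject to no restriction on size, and optimizing over it is NP-hard. We know of no earlier determination of its ratio. Coincident nodes were used by Gutekunst and Williamson ([GW]) to defeat a particular semidefinite relaxation. Here they must defeat all tour matroids at once, at every point of the subtour polytope.

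Section 2 lists the results that we use without proof. Section 3 describes $Q(V)$ in terms of edge colorings. The main construction is given in Section 4, and (1) is deduced in Section 5. Sections 6 and 7 treat the asymmetric problem and inequalities with larger coefficients.

## 2. Known results.

We write $P(M)$ for the convex hull of the bases of a matroid $M$, and $\omega(H)$ for the number of components of a graph $H$. Besides the theorems of Hall and Dilworth, we need the following.

**Proposition 1.** [E]. If $M$ has rank function $r$, then $P(M)$ consists of the vectors $x\ge0$ with $x(E)=r(E)$ and $x(F)\le r(F)$ for all $F\subseteq E$. For two matroids on $E$, the convex hull of the common bases is $P(M_1)\cap P(M_2)$.

**Proposition 2.** [P]. If a graph on $N\ge3$ nodes is not hamiltonian, then for some $i$ with $1\le i<N/2$ it has $i$ nodes of degree at most $i$.

**Proposition 3.** [W]. Let $H$ be connected and $d\ge3$. If $\omega(H-S)\le(d-2)|S|+2$ for every node set $S$, then $H$ has a spanning tree of maximum degree at most $d$.

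**Proposition 4.** [SW]. Deleting nodes from a symmetric metric instance, leaving at least three, does not increase the Held–Karp bound.

**Proposition 5.** [B]. If all directed hamiltonian cycles of a complete digraph have the same cost, then the arc costs have the form $a(p,q)=\pi(p)+\rho(q)$.

## 3. The matroid bound.

It turns out that matroids with just two color classes already determine $Q(V)$.

**Lemma 1.** A vector $x$ belongs to $Q(V)$ if and only if $x(E)=n$ and, for every $R\subseteq E$, some tour $T$ satisfies $|T\cap R|\le x(R)$.

**Proof.** Let $\tau$ be the least number of edges of $R$ in a tour. The $n$-element sets with at least $\tau$ edges in $R$ are the bases of a generalized partition matroid with classes $R$ and $E-R$. It is a tour matroid, so every $x\in Q(V)$ satisfies $x(E)=n$ and $x(R)\ge\tau$.

Conversely, suppose that the condition holds. Taking singletons for $R$ gives $x\ge0$. Let $M$ be a tour matroid with rank function $r$, and let $F\subseteq E$. The tour $T$ supplied for $R=E-F$ satisfies $x(F)\le|T\cap F|\le r(F)$. Hence $x\in P(M)$ by Proposition 1. //

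Taking cuts for $R$ and using $x(E)=n$, we get $Q(V)\subseteq\mathrm{SUB}(V)$. Therefore

$$\mathrm{HK}(w)\le\mathrm{MAT}(w)\le\mathrm{OPT}(w).$$

By Proposition 1, each point of $Q(V)$ is a convex combination of common bases of any two tour matroids. Thus a Lagrangian relaxation that minimizes over such common bases, and dualizes constraints valid for $Q(V)$, has value at most $\mathrm{MAT}(w)$.

The net stars of [BCG] are easily dealt with. A net star is obtained by deleting some number $j$ of edges from $\delta(v)$, and it must contain between $\max\{0,2-j\}$ and 2 edges of the solution. Every $y\in\mathrm{SUB}(V)$ obeys these bounds, because $y(\delta(v))=2$ and $0\le y\le1$. So $y$ lies in the base polytope of the net star matroid, and the Lagrangian dual is again $\mathrm{HK}(w)$.

Other matroids do better. If all weights are 1 or 2, let $R$ be the set of edges of weight 2. Lemma 1 then gives $\mathrm{MAT}(w)=\mathrm{OPT}(w)$, which also shows that the matroid bound is NP-hard to compute. When the edges of weight 1 form the Petersen graph, $\mathrm{HK}(w)=10$ and $\mathrm{MAT}(w)=11$.

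## 4. The construction.

Replace each $v\in V$ by a **cluster** $C_v$ of $k$ nodes, and let $V^k$ be the union of the clusters. For $y\in\mathrm{SUB}(V)$, define the **spread** $x$ of $y$ on the complete graph with node set $V^k$ by

$$x_e=\begin{cases}2/k&\text{if } e \text{ lies inside a cluster},\\ y_{uv}/k^2&\text{if } e \text{ joins } C_u \text{ to } C_v,\ u\ne v.\end{cases}$$

Every node $p$ satisfies $x(\delta(p))=2$, so the entries of $x$ sum to $nk$.

**Theorem 1.** If $k\ge5000$, then the spread of every $y\in\mathrm{SUB}(V)$ belongs to $Q(V^k)$.

Note that the threshold does not depend on $n$ or $y$. By Lemma 1, we must show that, however the edges are colored red and green, some tour has at most $x(R)$ red edges, where $R$ is the red set. No additive error can be tolerated.

For the proof we need two lemmas. The first says that the red edges inside a cluster pay for the obstacles they create. Its proof uses a count of Erdős ([Er]) and the closure argument of Bondy and Chvátal ([BC]).

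**Lemma 2.** Color the edges of the complete graph on a set $C$ of $k\ge5000$ nodes red and green. Let $\lambda$ be $2/k$ times the number of red edges. There are an integer $c\ge0$ and sets $Z\subseteq U\subseteq A\subseteq C$, with $|A|\le k/13$, such that

$$\lambda\ge c+\frac{2|U|}{k}+\frac32|Z| \tag{2}$$

and the following hold.

(a) Every matching $N$ on $C-A$ with $1\le|N|\le6$ lies in a cycle with node set $C-Z$ that has at most $c$ red edges outside $N$.

(b) Every node of $C-U$ is an end of a path with node set $C-Z$ that has at most $c$ red edges.

**Proof.** Partition $C$ into as few green paths as possible, allowing single nodes as paths. Let $F$ be the edge set of these paths, $g=|F|$, and $h=k-1-g$. There are $h+1$ paths. Let $m$ be the number of green edges and put $D=gk-2m$. Then

$$\lambda=h+D/k.$$

We first show that

$$D\ge\min\{gh,\ g(g+2)/4\}\qquad\text{if }h\ge1. \tag{3}$$

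Add to the green graph $h$ nodes adjacent to all other nodes. The result is not hamiltonian, since otherwise at most $h$ green paths would cover $C$. Proposition 2 gives $i<(k+h)/2$ nodes of degree at most $i$. They belong to $C$ and have green degree at most $s=i-h$, where $0\le s\le g/2$. Hence

$$2m\le(g+1-s)(g-s)+2s(h+s),$$

which yields $D\ge(g-2s)h+s(2g+1-3s)$. The right side is concave in $s$, and its values at $s=0$ and $s=g/2$ give (3).

There are three cases.

*Case 1: $g\le k/13$.* Put $c=h$ and $Z=\emptyset$. Let $U$ be the set of interior nodes of the paths. Obtain $A$ from $C$ by removing one end of each path, so that $|A|=g$.

We have $|U|\le\max\{0,g-1\}$ and $h\ge2$. Also,

$$g(g+2)/4=2(g-1)+\big((g-3)^2-1\big)/4.$$

Since $D$ is an integer, (3) implies $D\ge2|U|$, which is (2).

For (a), the set $F\cup N$ forms disjoint paths. Completing it to a cycle takes $k-g-|N|\le h$ further edges. For (b), concatenate the $h+1$ paths, starting at the given end.

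*Case 2: $g>k/13$ and $D\ge7k$.* Put $c=h+7$ and $Z=U=A=\emptyset$. Then (2) holds. Complete $F$ to a cycle with at most $h+1$ red edges. This proves (b).

For (a), treat the edges $pq\in N$ in turn. If $pq$ is not in the current cycle, let $p^+$ and $q^+$ be the successors of $p$ and $q$, and replace $pp^+,qq^+$ by $pq,p^+q^+$. No edge of $N$ is removed, because $N$ is a matching. Each step adds at most one red edge outside $N$.

*Case 3: $g>k/13$ and $D<7k$.* Here $g(g+2)/4>k^2/676>7k$, so (3) gives $gh<7k$. This also holds if $h=0$. It follows that $h<91$, then that $g\ge k-91$, and then that $h\le7$. Thus $\lambda<14$, and there are fewer than $7k$ red edges.

Put $c=0$, and let $Z=U=A$ be the set of nodes of green degree less than 100. Any $j\le8$ of these nodes meet at least $j(k-100)-\binom j2\ge j(k-104)$ red edges. Therefore $|Z|\le7$ and $\lambda\ge2|Z|(k-104)/k$, which implies (2).

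Let $N$ be a matching of at most six edges on $C-Z$, possibly empty. Let $H$ consist of $N$ and the green edges on $C-Z$. It has $k'\ge k-7$ nodes and minimum degree at least 93. Both (a) and (b) follow if $H$ has a hamiltonian cycle containing $N$.

The existence of such a cycle is unaffected by joining two nonadjacent nodes $p,q$ whose degrees sum to at least $k'+6$. Indeed, suppose that $p=v_1,\dots,v_{k'}=q$ is a path containing $N$. For at least seven indices $j$, both $pv_{j+1}$ and $qv_j$ are edges. For one of them $v_jv_{j+1}\notin N$, and replacing that edge by these two gives the cycle.

At most 41 nodes have red degree greater than $k/3$. By the rule just proved, we may join all other nodes of $H$ to one another. They then have degree at least $k'-42$, so we may join them to every node. Now all degrees are at least $k'-42$, and we may make $H$ complete. A complete graph has the required cycle. //

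The second lemma describes how the clusters will be connected.

**Lemma 3.** Let $y\in\mathrm{SUB}(V)$. Suppose that each edge $e\in E$ is labeled **rich**, **poor**, or **dead**, and put $f_e=0$, $5/6$, or $1$, respectively. Then there is a spanning forest of rich edges, with maximum degree at most 6, which has the following property. Either it is a tree, or it has $q\ge2$ components and there are $\nu$ disjoint pairs of components, each pair joined by a poor edge, such that

$$q-\nu\le f\cdot y.$$

**Proof.** Let $\Gamma$ be the graph of rich edges on $V$. Choose $S\subseteq V$ to maximize $\omega(\Gamma-S)-3|S|$. Call the components of $\Gamma-S$ **blocks**, and let $\omega$ be their number. Comparison with the empty set gives $\omega\ge3|S|+1$.

For a block $B$ and $S'\subseteq B$, comparison with $S\cup S'$ gives $\omega(B-S')\le3|S'|+1$. By Proposition 3, each block has a rich spanning tree of maximum degree at most 5. If $\omega=1$, then $S=\emptyset$ and we are done. So assume $\omega\ge2$.

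Suppose that $S'\subseteq S$ is adjacent in $\Gamma$ to exactly $t$ blocks. Then $\Gamma-(S-S')$ has at least $\omega-t$ components, and the choice of $S$ gives $t\ge3|S'|$. By Hall's theorem, we can assign three adjacent blocks to each node of $S$ without using a block twice. Join each node of $S$ to each of its blocks by one rich edge. Together with the trees of the blocks, this gives a forest with maximum degree at most 6 and $q=\omega-2|S|$ components.

Among the unassigned blocks, choose a maximal family of disjoint pairs joined by poor edges, and let $\nu$ be its size. Put $\gamma_B=1/3$ for the $3|S|+2\nu$ blocks that are assigned or paired, and $\gamma_B=1/2$ for the others.

An edge $e$ between distinct blocks $B$ and $B'$ is not rich. By maximality, it is dead if $\gamma_B=\gamma_{B'}=1/2$. In every case $f_e\ge\gamma_B+\gamma_{B'}$. The edges meeting $S$ have total $y$-value at most $2|S|$, and $y(\delta(B))\ge2$ for every block. Hence

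$$f\cdot y\ \ge\ \sum_B\gamma_B\,y(\delta(B))-|S|\ \ge\ \omega-\frac{3|S|+2\nu}{3}-|S|\ \ge\ q-\nu.\quad//$$

**Proof of Theorem 1.** Fix a coloring with red set $R$. Apply Lemma 2 to each cluster $C_v$, obtaining $\lambda_v,c_v,Z_v,U_v,A_v$. Let $Z$ be the union of the sets $Z_v$.

Label $uv$ rich if more than $k^2/6$ green edges join $C_u$ to $C_v$. Otherwise label it poor if some green edge joins $C_u-U_u$ to $C_v-U_v$, and dead if none does. In all three cases, the fraction of red edges between $C_u$ and $C_v$ is at least $f_{uv}-(|U_u|+|U_v|)/k$. Using $y(\delta(v))=2$ and (2), we obtain

$$x(R)\ \ge\ \sum_v\Big(\lambda_v-\frac{2|U_v|}{k}\Big)+f\cdot y\ \ge\ \sum_vc_v+f\cdot y+\frac32|Z|. \tag{4}$$

Take the forest of Lemma 3. For each of its edges $uv$, choose two green edges $p_1q_1,p_2q_2$ with $p_1,p_2\in C_u-A_u$ and $q_1,q_2\in C_v-A_v$, so that all chosen edges are disjoint. This can be done greedily. There are more than $k^2/6-2k^2/13=k^2/78>24k$ candidates, and earlier choices occupy at most 12 nodes of each cluster. Place $p_1p_2$ in a matching $N_u$ and $q_1q_2$ in a matching $N_v$.

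For each $v$ that is not isolated in the forest, take the cycle through $N_v$ given by Lemma 2(a). For each forest edge, replace $p_1p_2,q_1q_2$ by $p_1q_1,p_2q_2$. Each replacement merges two different cycles. (This way of turning a tree of bounded degree into a cycle is familiar from [JW].) Thus every nontrivial component of the forest yields one cycle through the sets $C_v-Z_v$ of its nodes. The number of red edges in this cycle is at most the sum of the corresponding $c_v$.

If the forest is a tree, call this cycle $T$. Otherwise, each component yields a path with the same bound on red edges, starting at any prescribed node outside the sets $U_v$. For a nontrivial component we open its cycle, and for an isolated node we use Lemma 2(b). We can therefore join the paths of each of the $\nu$ pairs by a green edge. Close the resulting $q-\nu$ paths into a cycle $T$ with $q-\nu$ further edges.

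In both cases $T$ has node set $V^k-Z$. By Lemma 3 and (4),

$$|T\cap R|\le x(R)-\frac32|Z|.$$

It remains to insert $Z$. If $Z=\emptyset$, we are done. If $|Z|\ge2$, insert its nodes consecutively into one edge of $T$. This adds at most $|Z|+1\le\frac32|Z|$ red edges.

Finally, let $Z=\{p\}$. If $p$ meets a green edge, insert it next to the other end of that edge. Failing that, if $T$ has a red edge, insert $p$ there. Either insertion increases the number of red edges by at most one. In the remaining case, $T$ is green and all edges at $p$ are red. Any insertion then gives a tour with two red edges, while $x(R)\ge x(\delta(p))=2$. //

## 5. The worst-case ratio.

For a metric $w$ on $V$, let $w^k$ be the metric on $V^k$ that is 0 inside clusters and $w_{uv}$ between $C_u$ and $C_v$.

**Theorem 2.** Let $w$ be symmetric and metric, and let $k\ge5000$. Then

$$\mathrm{MAT}(w^k)=\mathrm{HK}(w^k)=\mathrm{HK}(w)\qquad\text{and}\qquad\mathrm{OPT}(w^k)=\mathrm{OPT}(w).$$

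Consequently, (1) holds. It also holds when both suprema are restricted to sets of distinct points in any fixed nontrivial normed space.

**Proof.** The spread of $y$ has weight $w\cdot y$. By Proposition 4 and Theorem 1,

$$\mathrm{HK}(w)\le\mathrm{HK}(w^k)\le\mathrm{MAT}(w^k)\le\mathrm{HK}(w).$$

A tour of $V$ extends to $V^k$ at no cost, and a tour of $V^k$ can be shortcut to $V$. So the optimal values agree. Since $\mathrm{MAT}\ge\mathrm{HK}$ on every instance, (1) follows.

For a fixed node set, MAT and OPT are continuous in the weights. We may therefore replace the copies of a point by distinct points arbitrarily close to it. //

In particular, the ratio of the matroid bound is at least $4/3$ already in the Euclidean plane, since this is true of the Held–Karp bound (see [H]).

## 6. The asymmetric problem.

In this section $E$ is the arc set of the complete digraph, and tours are directed. The polytope $\mathrm{SUB}(V)$ consists of the vectors $y\ge0$ with in-degree and out-degree 1 at each node and $y(\delta^+(S))\ge1$ for $\emptyset\ne S\subsetneq V$. Tour matroids are defined on the arcs. Lemma 1 and the inclusion $Q(V)\subseteq\mathrm{SUB}(V)$ hold with the same proofs.

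Fix $y\in\mathrm{SUB}(V)$ and $\varepsilon>0$, and let $z$ be the circulation $z_{uv}=y_{uv}+\varepsilon$. Define $x$ to be $z_{uv}/k^2$ on each arc from $C_u$ to $C_v$, and $(k-z(\delta^+(v)))/(k(k-1))$ on each arc inside $C_v$. The entries of $x$ sum to $nk$.

**Theorem 3.** If $k$ is sufficiently large in terms of $y$ and $\varepsilon$, then $x\in Q(V^k)$. Consequently, (1) holds for asymmetric metric instances.

The common ratio is at least 2 by [CGK]. We begin with a lemma on closed walks. A closed walk is **spanning** if it visits every node of $V$.

**Lemma 4.** Let $\alpha$ be a 0,1 matrix indexed by $V\times V$, and put $b_{uv}=\alpha_{uv}-\alpha_{uu}$. Either every closed walk has $b$-cost 0, or some spanning closed walk $W$ satisfies $b(W)<b\cdot z$.

**Proof.** If a cycle has negative cost, attach enough repetitions of it to a tour. So assume that no cycle has negative cost. Then $b(E)\ge0$. Equality forces $b_{uv}=-b_{vu}$ for all $u,v$, and then every closed walk has cost 0. It therefore suffices to find a spanning closed walk with $b(W)\le b\cdot y$.

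Call an arc green if $\alpha_{uv}=0$ and red otherwise. Call $v$ a **hub** if $\alpha_{vv}=1$. The cost of a closed walk is its number of red arcs minus its number of visits to hubs. If the green digraph is strongly connected, a green spanning closed walk has cost at most $0\le b\cdot y$. So assume that it is not.

Order the strong components of the green digraph by reachability. Consider those that are incomparable with every component containing a hub. By Dilworth's theorem, for some $d\ge0$ they are covered by $d$ green walks and include $d$ pairwise incomparable components $S_1,\dots,S_d$. Every remaining node lies on a green walk through a hub. Concatenate all these walks cyclically, dropping loops, which have cost 0. This gives a spanning closed walk of cost at most $d$.

We claim that every simple cycle $O$ satisfies $b(O)\ge\sum_j|O\cap\delta^+(S_j)|$. If $O$ is green, the right side is 0. Otherwise, deleting its red arcs leaves green paths, each contributing 1 minus its number of hubs to $b(O)$. No such path has two hubs, since closing it would give a negative cycle. A path that meets $S_j$ has no hub, meets no other $S_i$, and meets $S_j$ in consecutive nodes. This proves the claim.

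Decomposing $y$ into cycles now gives $b\cdot y\ge\sum_jy(\delta^+(S_j))\ge d$. //

**Proof of Theorem 3.** For each of the finitely many matrices $\alpha$ satisfying the second alternative of Lemma 4, fix a walk $W$ as stated there. Choose $s\ge n$ and $0<\eta\le1$ so that each of these walks has at most $s$ arcs and satisfies $b(W)\le b\cdot z-\eta$. Let $t\ge s$ be a large integer, depending only on $z$ and specified below.

Let $a$ be a 0,1 cost function on the arcs of $V^k$, and let $\tau$ be the least cost of a tour. We must show that $\tau\le a\cdot x$. Write $\mu_{uv}$ for the mean cost of an arc from $C_u$ to $C_v$, allowing $u=v$. Then

$$a\cdot x=k\sum_v\mu_{vv}+\sum_{u\ne v}z_{uv}(\mu_{uv}-\mu_{uu}).$$

Order each cluster uniformly at random, independently of the others, and regard the order as a directed cycle. Mark off $r=\lfloor k/(t+2)\rfloor$ disjoint segments of $t+2$ consecutive nodes. Call a segment **flat** if all orders of its $t$ interior nodes give the same cost. Let $\sigma_v$ be the probability that a given segment of $C_v$ is not flat.

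Reorder the interior of every segment except the first optimally, and call the resulting cycle $O_v$. Conditional on its ends and its node set, a segment that is not flat saves at least $1/t!$ in expectation. Hence

$$\mathbb E\,a(O_v)\le k\mu_{vv}-(r-1)\sigma_v/t!. \tag{5}$$

Let $p_v^1,\dots,p_v^t$ be the interior nodes of the first segment. Let $\hat\mu_{vv}$ be the mean cost of the arcs among them. For $u\ne v$, let $\hat\mu_{uv}$ be the mean of $a(p_u^i,p_v^i)$ over $i$. These have expectations $\mu_{vv}$ and $\mu_{uv}$. Put

$$Y=\sum_{u\ne v}z_{uv}(\hat\mu_{uv}-\hat\mu_{uu}).$$

We claim that, if all $n$ first segments are flat, then

$$\tau\le\sum_va(O_v)+Y. \tag{6}$$

Without flatness, (6) still holds with $n+z(E)$ added on the right, because the cycles can be joined with $n$ new arcs and $Y\ge-z(E)$. Taking expectations and using (5), the claim gives

$$\tau\le a\cdot x+\sum_v\sigma_v\big(n+z(E)-(r-1)/t!\big).$$

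This is at most $a\cdot x$ once $k$ is large enough, independently of $a$.

To prove the claim, contract the part of $O_v$ outside $\{p_v^1,\dots,p_v^t\}$ to one node. By flatness and Proposition 5, the costs on the resulting $t+1$ nodes have the form $\pi(p)+\rho(q)$. Normalize so that $\rho(p_v^1)=0$. Since $t\ge3$ and $a$ takes the values 0 and 1, all $\pi(p_v^i)$ and $\rho(p_v^i)$ are then integers between $-1$ and 2. Define

$$b^i_{uv}=a(p_u^i,p_v^i)-\pi(p_u^i)-\rho(p_v^i).$$

These are integers of absolute value at most 4. Since $z$ is a circulation, $Y$ is the mean of $b^i\cdot z$ over $i$.

Consider a spanning closed walk on $V$ whose steps carry distinct labels from $\{1,\dots,t\}$. A step $(u,v)$ with label $i$ is given the cost $b^i_{uv}$. Let $m$ be the least cost of such a labeled walk, so that $m\le4n$.

A labeled walk yields a tour as follows. Realize a step $(u,v)$ with label $i$ by the arc $(p_u^i,p_v^i)$. Realize each visit to $v$ by a path inside $C_v$ from its entry node to its exit node, letting one visit pass through the contracted node and all unused nodes. Inside the cluster, each node contributes $\pi$ unless it is an exit, and $\rho$ unless it is an entry. Thus $\tau\le\sum_va(O_v)+m$, and it remains to show that $m\le Y$.

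Suppose that $m>Y$, and choose $j$ with $b^j\cdot z<m$. The **type** of an index $i$ is the list of all numbers $a(p_u^i,p_v^i)$, $\pi(p_v^i)$, and $\rho(p_v^i)$. The number of possible types depends only on $n$. Call $i$ **common** if at least $s$ indices have its type.

Let $i$ be common, and let $i'$ be another index of its type. Put $\alpha_{uv}=a(p_u^i,p_v^i)$ for $u\ne v$, and

$$\alpha_{vv}=\pi(p_v^i)+\rho(p_v^i)=a(p_v^i,p_v^{i'}).$$

Then $\alpha$ is a 0,1 matrix, and $b^i$ agrees on circulations with the vector $b$ of Lemma 4.

Under the second alternative of that lemma, labeling $W$ with indices of this type gives $m\le b^i\cdot z-\eta$. Under the first alternative, $m\le0=b^i\cdot z$. Then $b^j\cdot z<b^i\cdot z$, so some arc $e$ has $b^j_e<b^i_e$. Take a tour of $V$ through $e$, label $e$ with $j$, and label its other arcs with indices of the type of $i$. This gives $m\le-1$, and again $m\le b^i\cdot z-\eta$.

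So $b^i\cdot z\ge m+\eta$ for every common $i$. The number of other indices is bounded independently of $t$, and each satisfies $b^i\cdot z\ge m-4n-4z(E)$. If $t$ was chosen large enough, it follows that $Y>m$, a contradiction. This proves (6), and hence $x\in Q(V^k)$.

Finally, let $y$ be optimal for a metric $w$. Then $\mathrm{MAT}(w^k)\le\mathrm{HK}(w)+\varepsilon w(E)$ and $\mathrm{OPT}(w^k)=\mathrm{OPT}(w)$. Letting $\varepsilon$ tend to 0 gives (1). //

## 7. Larger coefficients.

We return to the symmetric problem. Let $Q_K(V)$ consist of the vectors $x$ with $x(E)=n$ such that, for every $a\in\{0,\dots,K\}^E$, some tour satisfies $a(T)\le a\cdot x$. Thus $Q_1=Q$. By the argument of Lemma 1, $Q_K$ accounts for matroids defined on $K$ copies of each edge, when a tour takes all copies of its edges and the copies are required to have equal values.

Theorem 1 is best possible with respect to the coefficients, since it fails for $Q_2$ whatever the value of $k$. Let $y$ be $1/2$ on two disjoint triangles and 1 on a perfect matching between them. Let $H$ be the union of the clusters of one triangle, and let $T_1,T_2,T_3$ be the unions of the clusters of the matching edges. The spread of $y$ gives the value 9 in the comb inequality

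$$x(\delta(H))+\sum_{i=1}^3x(\delta(T_i))\ge10.$$

Using the degree equations, this inequality can be written with coefficients 0, 1, and 2.

Nevertheless, no fixed $K$ brings the ratio down to 1. Our example doubles the nodes of the three-path graph that underlies the path inequalities of [CFN].

**Theorem 4.** Let $K\ge1$ and $L\ge4K+1$. There is a metric instance on $6L-2$ nodes with $\mathrm{OPT}\ge4L-2$ whose minimum over $Q_K$ is at most $4L-2L/(4K+1)$. Hence the worst-case ratio of $Q_K$ is at least $1+1/(8K+1)$.

**Proof.** Let $\Theta$ consist of three internally disjoint paths of $L$ edges from $s$ to $t$. Take its shortest path metric and replace each node by two copies.

A tour gives a spanning closed walk in $\Theta$ of the same length. Along each path, the edge multiplicities have the same parity and at most one of them is 0. At least one path has even multiplicities and contributes at least $2L-2$. Each other path contributes at least $L$. Thus $\mathrm{OPT}\ge4L-2$.

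Put $\beta=1-2/(4K+1)$, and let $z=1+\beta/3$ on the edges of $\Theta$ and $z=0$ elsewhere. Let $x$ be $z_{uv}/4$ on each edge between the copies of $u$ and $v$, and $2-z(\delta(v))/2$ on the edge joining the two copies of $v$. The entries of $x$ sum to $6L-2$, and its weight is $(3+\beta)L$. It remains to check the inequalities of $Q_K$.

Given $a$, let $\alpha_v$ be the cost of the edge joining the copies of $v$. Let $b_{uv}$ be the mean cost of the four edges between the copies of $u$ and $v$, minus $(\alpha_u+\alpha_v)/2$. Each $b_{uv}$ is a multiple of $1/4$ and is at most $K$. If $\bar g$ is the mean $b$-cost of the three paths, then

$$a\cdot x=2\sum_v\alpha_v+b(\Theta)+\beta\bar g.$$

Let $W$ be a connected multigraph on the nodes of $\Theta$ with all degrees 2 or 4. Follow an Euler tour of $W$, using the two copies of each node in a random order. Use both on a single visit, or one on each of two visits. This gives a tour of expected cost $2\sum_v\alpha_v+b(W)$. So it suffices to find $W$ whose **excess** $b(W)-b(\Theta)$ is at most $\beta\bar g$.

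Choose a path of cost $g\le\bar g$. If $g\le0$, double it and delete both copies of its most expensive edge. The excess is at most $(1-2/L)g\le\beta g$.

If $g>0$, let $uv$ be the last edge of positive cost on the path, with $u$ nearer to $s$. Then $b_{uv}\ge1/4$, and we have two choices.

(i) Double the path and delete both copies of $uv$. The excess is at most $g-1/2$.

(ii) Delete $uv$, double the edges after it, and add an edge $us$ unless $u=s$. The excess is at most $K-1/4$.

Since $\beta(g-1/2)+(1-\beta)(K-1/4)=\beta g$, one choice has excess at most $\beta g\le\beta\bar g$. Letting $L$ tend to infinity gives the ratio $4/(3+\beta)=1+1/(8K+1)$. //

Two questions remain open. We have not tried to minimize the constant 5000 in Theorem 1. The Petersen graph shows that $k=1$ does not suffice, and we do not know whether $k=2$ does. We also do not know whether the ratio of $Q_K$ tends to 1 as $K$ grows.
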